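# Cycle Rank and the Impact of Fixed Communication Delays on Distributed Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convergence time of linear consensus when each link has a fixed delay of at most $B$. Tsianos and Rabbat bounded the slowdown by $O(B^2)$. We show that for most delay assignments the exponent is set by the cycle rank $r=m-n+1$ of a network with $n$ nodes and $m$ directed links. Let the protocol be row stochastic and irreducible, with at least one self-loop, and let $\gamma$ be the spectral gap of its additive reversibilization. For all but a fraction $\delta$ of the assignments, the convergence time is $O\big((B+1)^{1+2/r}\delta^{-2/r}/\gamma\big)$, with a constant depending only on $m/r$ and on the balance of the weights. For a fixed protocol and $B\to\infty$, we determine the convergence time of every assignment up to a factor $1+o(1)$, in terms of the shortest vector of an explicit lattice. It follows that no assignment beats the exponent $1+2/r$ and that equal delays give exponent $3$. Thus the worst-case quadratic bound holds for the lazy version of the delayed matrix but not for the algorithm itself. For uniformly random delays and $r\ge2$, we also obtain a limit law for the convergence time.

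## I. Introduction

This article asks how much fixed link delays slow down a discrete-time consensus protocol $P$. Tsianos and Rabbat [1] represent the delays by a stochastic matrix $\widehat P$ on an augmented graph. Their main theorem states that, for doubly stochastic $P$, delays of at most $B$ multiply the Poincaré constant $K$ by $O(B^2)$. This gives a convergence time of $O(B^2K)$ for the lazy matrix $(I+\widehat P)/2$, and they state the same conclusion for $\widehat P$.

Their argument passes through a reversible chain, in which information diffuses along a link and needs about $B^2$ steps to cross it. An actual message needs at most $B+1$ steps. We work with $\widehat P$ directly and find a different source of slow convergence: an oscillation persists when its period nearly divides the total delay around every cycle. The more independent cycles a network has, the rarer this coincidence is.

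### A. Contributions

Throughout, $P$ is row stochastic and irreducible with at least one positive diagonal entry, and self-loops are not delayed.

*A smaller exponent for most delays:* For independent, well-spread link delays, and with any prescribed probability less than one, Theorem 1 replaces $B^2K$ by $B^{1+2/r}/\gamma$ for $\widehat P$ and by $B^{1+1/r}/\gamma$ for the lazy matrix. Here $1/\gamma\le K$, and the network enters the constant only through $m/r$ and a weight-balance parameter. The exponents are below $2$ when $r\ge3$ and $r\ge2$, respectively. On bidirectional networks with balanced weights and $r\ge\log(B+1)$, the bound is linear in $B$.

*The exact rate for all large delays:* For fixed $P$, Theorem 2 gives an asymptotic formula that is uniform over delay assignments. Its proof shows that both exponents above are optimal on every network. It also shows that exceptional assignments cannot be avoided, since the worst case for $\widehat P$ is of order $B^3$.

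*A limit law:* For fixed $P$ with $r\ge2$ and uniformly random delays, Theorem 3 shows that the normalized convergence time has a limit distribution depending only on $r$.

### B. Paper Organization

Section II discusses related results, and Section III introduces the parameters of the delay-free protocol. Section IV gives the delay model and the upper bounds. Section V treats large delays on a fixed network. Section VI covers Push-Sum, Section VII works out an example, and Section VIII concludes. Theorem 1 is proved in the appendix.

### C. Notation

An *arc* is a pair $e=(i,j)$ with $p_{ij}>0$. It carries the value of node $j$ to node $i$, and it is a *link* if $i\ne j$. Sums over $e$ run over all arcs unless indicated, and $i,j$ then denote the endpoints of $e$. The stationary distribution of $P$ is $\nu$. On $\mathbb C^n$, the inner product, the norm $\|\cdot\|$ and the variance are taken with respect to $\nu$. We write $|\cdot|$ for the Euclidean norm and $\mathrm i$ for the imaginary unit.

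## II. Previous Work

Convergence under bounded time-varying delays is classical, but the general rate estimates [2], [3] are exponential in $B$. Better rates are available if the algorithm is changed, for instance by waiting $B+1$ steps between updates or by tuning step sizes to the delays [4]. As in [1], we keep the given weights and update at every step.

The closest results concern particular non-reversible Markov chains. Angel, Peres and Wilson [5] determine the asymptotic spectral gap of one card in the overlapping-cycles shuffle by Diophantine approximation, and find a typical relaxation time of order $N^{3/2}$ for $N$ cards. Our proof of Theorem 2 adapts their strategy of localizing the slow eigenvalues and matching them with integer data. Feng and Gerencsér [6] obtain mixing time $N^{(k+2)/(k+1)}$ for a biased $N$-cycle with a fixed number $k$ of random chords, which is the analogue of our exponent $1+1/r$. Gerencsér and Hendrickx [7], [8] join many directed paths of random lengths through a rapidly mixing interconnection. When the number of paths and their mean length are polynomially related, they obtain an inverse gap that is linear in the length up to logarithms. Our results allow an arbitrary underlying network, and Theorem 1 needs no relation between $n$ and $B$.

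Using the spectral gap to show that a vector of small phase-twisted energy has nearly constant modulus is an idea of Bandeira, Singer and Spielman [9]. Theorem 3 is modelled on the limit law of Marklof and Strömbergsson for diameters of circulant graphs [10], and relies on the equidistribution of horospheres [11].

## III. Distributed Averaging

Without delays, $n\ge2$ nodes iterate $x(t+1)=Px(t)$. Let $E$ be the set of links, $m=|E|$ and $r=m-n+1$. Irreducibility gives $r\ge1$. The numbers $q_e=\nu_ip_{ij}$ form a probability distribution on the arcs, and both of its marginals equal $\nu$. We measure the balance of the weights by
$$\kappa=\min\Big\{\sum_i\nu_ip_{ii},\ m\min_{e\in E}q_e\Big\}\in(0,1).$$
For example, on any connected undirected graph, $\kappa=1/2$ if each node gives weight $1/2$ to itself and splits the rest equally among its neighbours.

Let $\gamma$ be the largest constant such that
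$$2\gamma\operatorname{Var}(v)\le\sum_eq_e|v_i-v_j|^2\qquad\text{for all }v\in\mathbb C^n.\tag{1}$$
This is the spectral gap of the additive reversibilization of $P$, and $\gamma\le2$. Given a directed path $\Gamma_{xy}$ for each pair of nodes, the Poincaré inequality [12], [13] states that
$$\frac1\gamma\le K=\max_{e\in E}\frac1{q_e}\sum_{x,y:\,e\in\Gamma_{xy}}|\Gamma_{xy}|\,\nu_x\nu_y .$$
Taking simple paths gives $1/\gamma\le m^2/\kappa$.

## IV. Fixed Communication Delays

### A. Fixed Delay Model

Each link has a delay $b_e\in\{0,\dots,B\}$ that does not change with time, and $b_e=0$ on self-loops. The update is
$$x_i(t+1)=\sum_jp_{ij}\,x_j(t-b_{ij}).$$
Following [1], we replace link $(i,j)$ by a chain of $b_{ij}$ delay nodes. The first copies node $j$, each later one copies its predecessor, and node $i$ reads the last with weight $p_{ij}$. The augmented state obeys $\widehat x(t+1)=\widehat P\widehat x(t)$. We put
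$$\ell_e=b_e+1,\qquad L=B+1,\qquad \mu=\sum_eq_e\ell_e .$$

The matrix $\widehat P$ is irreducible and has a self-loop, so $x(t)$ converges geometrically to a consensus $x_\infty\mathbf 1$. Let $\rho<1$ be the largest modulus of an eigenvalue of $\widehat P$ other than $1$. The *convergence time* is
$$T=\frac1{\log(1/\rho)},$$
which differs from the inverse spectral gap $1/(1-\rho)$ by at most one. We define $T_{\rm lazy}$ in the same way for $(I+\widehat P)/2$.

**Lemma 1.** *The number $\mathrm e^{-w}$ is an eigenvalue of $\widehat P$ if and only if the $n\times n$ matrix $M(w)=I-[\,p_{ij}\mathrm e^{w\ell_{ij}}]$ is singular.*

*Proof.* Let $z=\mathrm e^{-w}$, and let $v$ be the restriction of an augmented vector to the original nodes. The eigenvalue equations at the delay nodes say that the $k$-th node on link $(i,j)$ holds $z^{-k}v_j$. The remaining equations then read $zv_i=\sum_jp_{ij}z^{-b_{ij}}v_j$. ∎

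### B. Effect of Delays on the Second Eigenvalue

Reversibilization cannot give an exponent below $2$. Suppose one link has delay $B\ge2$, and take the function equal to $\sin(2\pi k/L)$ at its $k$-th delay node and zero elsewhere. These nodes have equal stationary mass, so the function has mean zero. Its Rayleigh quotient for the Dirichlet form of $\widehat P$ is $1-\cos(2\pi/L)=O(B^{-2})$, whatever the other delays are.

We therefore study $M(w)$. Fix $0<\epsilon\le1/20$ and let $s_0=\gamma\epsilon^2/L$. Call $w=s+\mathrm i\theta$ a *resonance* if $0<s\le s_0$, $|\theta|\le\pi$, and
$$\|M(w)v\|\le s/4\quad\text{for some }v\text{ with }\|v\|=1 .$$
By Lemma 1, if there is no resonance then $T\le1/s_0$.

**Lemma 2.** *Let $w=s+\mathrm i\theta$ be a resonance.*

*(a) We have $|\theta|>\sqrt\gamma/(10L)$.*

*(b) If $\epsilon\le\sqrt\kappa/20$, then $|\theta|\le7\epsilon\sqrt{\gamma/\kappa}$. Moreover, there are $\phi\in\mathbb R^n$ and $S\subseteq E$ with*
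$$\sum_{e\in E\setminus S}q_e\le32\epsilon^2,\qquad\sum_{e\in S}q_e\Delta_e^2\le40\gamma\epsilon^2,$$
*where $\Delta_e\in[-\pi,\pi]$ is congruent to $\theta\ell_e+\phi_j-\phi_i$ modulo $2\pi$.*

*Proof.* Let $W=\sum_eq_e\ell_e|v_j|^2$, so that $1\le W\le L$. Since $sL\le1/200$, expanding the square gives
$$\sum_eq_e|v_i-\mathrm e^{w\ell_e}v_j|^2=2\operatorname{Re}\langle M(w)v,v\rangle+\sum_eq_e(\mathrm e^{2s\ell_e}-1)|v_j|^2\le3sW .$$
Also $\sum_eq_e(\mathrm e^{s\ell_e}-1)^2|v_j|^2\le4s^2LW\le sW/50$. By the triangle inequality,
$$\sum_eq_e|v_i-\mathrm e^{\mathrm i\theta\ell_e}v_j|^2\le4sW\le4\gamma\epsilon^2.\tag{2}$$

(a) Suppose $|\theta|L\le\sqrt\gamma/10$. From (1) and (2) we get $2\gamma\operatorname{Var}(v)\le8sW+2\theta^2LW$, so
$$L\operatorname{Var}(v)\le(4\epsilon^2+1/100)W\le W/50 .$$
Under the probability weights $q_e\ell_e/\mu$, the variable $v_j$ has second moment $W/\mu$ and variance at most $L\operatorname{Var}(v)/\mu$. Hence $|\sum_eq_e\ell_ev_j|\ge0.9\sqrt{\mu W}$. We also have $\sum_eq_e\ell_e|v_j|\le\sqrt{\mu W}$. Since $|w|L\le0.15$, we have $|\mathrm e^{w\ell_e}-1-w\ell_e|\le0.15|w|\ell_e$. Therefore
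$$\|M(w)v\|\ge|\nu^\top M(w)v|=\Big|\sum_eq_e(\mathrm e^{w\ell_e}-1)v_j\Big|\ge0.75|w|\sqrt{\mu W}\ge0.75s,$$
a contradiction.

(b) Write $v_i=a_i\mathrm e^{\mathrm i\phi_i}$ with $a_i\ge0$. Then
$$|v_i-\mathrm e^{\mathrm i\theta\ell_e}v_j|^2=(a_i-a_j)^2+4a_ia_j\sin^2(\Delta_e/2).$$
By (1) and (2), $\operatorname{Var}(a)\le2\epsilon^2$. The mean $\bar a$ lies in $[0,1]$, so
$$\|a-\mathbf 1\|^2=2(1-\bar a)\le2(1-\bar a^2)\le4\epsilon^2 .$$
The nodes with $a_i<1/2$ thus have mass at most $16\epsilon^2$. Discard the arcs that touch them, which have mass at most $32\epsilon^2$, and let $S$ be the set of remaining links.

On a remaining arc, $4a_ia_j\sin^2(\Delta_e/2)\ge\Delta_e^2/\pi^2$. So the sum of $q_e\Delta_e^2$ over the remaining arcs is at most $40\gamma\epsilon^2$. The remaining self-loops have mass at least $\kappa-32\epsilon^2\ge0.92\kappa$ and satisfy $|\Delta_e|=|\theta|$. This gives the bound on $\theta$. ∎

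Part (b) imposes about $m$ approximate congruences on the delays, and there are only $n-1$ free phase differences with which to satisfy them. The excess of $r$ constraints leads to the main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let the delays $b_e\in\{0,\dots,B\}$, $e\in E$, be drawn independently, with $\Pr[b_e=k]\le D/L$ for all $e$ and $k$. For $0<\delta<1$ put*
$$A=\big(CD/\kappa^4\big)^{2m/r}\,\delta^{-2/r}.$$

*(a) With probability at least $1-\delta$,*
$$T\le\tau:=A\,L^{1+2/r}/\gamma,$$
*and, for all initial states and all $t\ge0$,*
$$\|x(t)-x_\infty\mathbf 1\|\le5L\tau\,\mathrm e^{-t/\tau}\,\|\widehat x(0)\|_\infty.\tag{3}$$

*(b) With probability at least $1-\delta$, $\ T_{\rm lazy}\le8A\,L^{1+1/r}/\gamma$.*

*(c) For every delay assignment, $T_{\rm lazy}\le3200\,L^2/\gamma$.*

With $D=1$, each of (a) and (b) holds for all but a fraction $\delta$ of the assignments. Part (c) recovers the quadratic bound of [1] for the lazy matrix, with an absolute constant and without double stochasticity.

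**Corollary 1.** *Suppose the reverse of every link is a link and $r\ge\log L$. Then all but a fraction $\mathrm e^{-r}$ of the assignments satisfy*
$$T\le C_\kappa L/\gamma\le C_\kappa LK,$$
*where $C_\kappa$ depends only on $\kappa$. For an arbitrary assignment, the same bound holds with probability at least $1-\mathrm e^{-r}$ after each link is given an additional fixed delay, drawn independently and uniformly from $\{0,\dots,B\}$.*

*Proof.* Here $m\ge2(n-1)$, so $m/r\le2$. Take $\delta=\mathrm e^{-r}$ and note that $L^{2/r}\le\mathrm e^2$. For the second claim, apply Theorem 1 with delay bound $2B$ and $D=2$. ∎

## V. Large Delays on a Fixed Network

In this section $P$ is fixed, and constants may depend on $P$ but not on the delays. In Sections V-A and V-B we take $B=\max_eb_e$, so that $\mu=\Theta(B)$.

### A. The Delay Lattice

Fix $n-1$ links that form a spanning tree when directions are ignored, and call the other $r$ links *chords*. Choose integers $\psi_i$ with $b_e=\psi_j-\psi_i$ on the tree. Define $\beta\in\mathbb Z^r$ and $f\in\mathbb R^r$, indexed by the chords, by
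$$\beta_e=b_e-(\psi_j-\psi_i),\qquad f_e=q_e .$$
Thus $\beta_e$ is the signed total delay around the cycle that $e$ closes. We write $\beta=Jb$. The linear map $J:\mathbb R^E\to\mathbb R^r$ is onto, has integer coefficients, and vanishes on vectors of the form $(\phi_j-\phi_i)_e$.

Since $q$ has equal marginals, $\mu=1+f^\top\beta$. The matrix $H=I+\beta f^\top$ therefore satisfies $\det H=\mu$ and $H\beta=\mu\beta$. The *delay lattice* is
$$\mathcal L=H^{-1}\mathbb Z^r .$$

For $\xi\in\mathbb C^r$, let $P[\xi]$ be $P$ with the entry of each chord $e$ multiplied by $\mathrm e^{\xi_e}$. Conjugating $M(w)$ by $\operatorname{diag}(\mathrm e^{w\psi_i})$, Lemma 1 becomes
$$\mathrm e^{-w}\text{ is an eigenvalue of }\widehat P\iff\mathrm e^{-w}\text{ is an eigenvalue of }P[w\beta].\tag{4}$$
For small $\xi$, the matrix $P[\xi]$ has exactly one eigenvalue $\mathrm e^{\Lambda(\xi)}$ in a fixed neighbourhood of $1$. The function $\Lambda$ is analytic, real for real $\xi$, and zero at $0$. Let $\Sigma$ be its Hessian at $0$, which does not depend on the delays. The next lemma is the standard asymptotic variance computation for Markov chains.

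**Lemma 3.** *The gradient of $\Lambda$ at $0$ is $f$, and $\Sigma$ is positive definite.*

*Proof.* Extend $y\in\mathbb R^r$ by zero to all arcs. The vector $(\sum_jp_{ij}y_{ij}-f^\top y)_i$ has mean zero, so it equals $(I-P)g$ for some $g$. Put $\tilde y_e=y_e-f^\top y+g_j-g_i$, so that $\sum_jp_{ij}\tilde y_{ij}=0$ for each $i$.

The matrix $[p_{ij}\mathrm e^{t\tilde y_{ij}}]$ is similar to $\mathrm e^{-tf^\top y}P[ty]$. Its Perron root is the average of its row sums against its left Perron vector $\nu+O(t)$, and hence equals $1+\frac{t^2}2\sum_eq_e\tilde y_e^2+O(t^3)$. So the gradient is $f$ and
$$y^\top\Sigma y=\sum_eq_e\tilde y_e^2.\tag{5}$$
If this vanishes, a self-loop gives $f^\top y=0$. The tree links then show that $g$ is constant, and the chords give $y=0$. ∎

### B. Convergence Rate under Large Delays

We first match the slow eigenvalues with the short lattice vectors.

**Lemma 4.** *There are constants $c_1,c_2>0$ such that each $y\in\mathcal L$ with $0<|y|\le c_1$ yields an eigenvalue $\mathrm e^{-s-\mathrm i\theta}$ of $\widehat P$ with*
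$$s=\frac{2\pi^2}\mu\,y^\top\Sigma y\,\big(1+O(|y|^2)\big),\qquad\theta=2\pi f^\top y+O(|y|^3/\mu),\tag{6}$$
*where the factor $1+O(|y|^2)$ is at least $1/2$. Every eigenvalue with $0<s\le c_2/\mu$ arises in this way.*

*Proof.* Let $R(\xi)=\Lambda(\xi)-f^\top\xi=\frac12\xi^\top\Sigma\xi+O(|\xi|^3)$, and consider the equation
$$\xi+\frac\beta\mu R(\xi)=\zeta.\tag{7}$$
The vector $\beta/\mu$ is bounded independently of the delays. By the contraction principle, for $\zeta$ in a fixed small complex ball, (7) has a unique solution $\xi(\zeta)$ in another fixed small ball. This solution is analytic, is real for real $\zeta$, and equals $\zeta+O(|\zeta|^2)$. By Cauchy's estimates, $R(\xi(\zeta))$ is the sum of $\frac12\zeta^\top\Sigma\zeta$, a cubic form with bounded real coefficients, and a remainder $O(|\zeta|^4)$.

Let $y=H^{-1}k$ be short, with $k\in\mathbb Z^r$. Put $\zeta=-2\pi\mathrm iy$, $\xi=\xi(\zeta)$ and $w=-\Lambda(\xi)$. Multiplying (7) by $H$ turns it into
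$$w\beta=\xi+2\pi\mathrm ik.\tag{8}$$
Hence $P[w\beta]=P[\xi]$, and (4) shows that $\mathrm e^{-w}$ is an eigenvalue of $\widehat P$. Multiplying (7) by $f^\top$ gives
$$w=2\pi\mathrm i\,f^\top y-R(\xi)/\mu .$$
The cubic term of $R$ is purely imaginary here, so (6) follows for $c_1$ small enough.

Conversely, let $\mathrm e^{-w}$ be an eigenvalue with $0<s\le c_2/\mu$ and $|\theta|\le\pi$. Then $w$ is a resonance for $\epsilon^2=c_2L/(\gamma\mu)=O(c_2)$. If $c_2$ is small, Lemma 2(b) gives $S=E$, $\theta=O(\epsilon)$, and $\Delta_e=O(\epsilon)$ on every link. Applying $J$, we find $\theta\beta=2\pi k+O(\epsilon)$ for some $k\in\mathbb Z^r$.

Define $\xi$ by (8). Both $\xi$ and $w$ are $O(\epsilon)$, so (4) forces $w=-\Lambda(\xi)$. Multiplying (8) by $H^{-1}$ now gives (7) with $\zeta=-2\pi\mathrm iy$ and $y=H^{-1}k$. In particular $y=O(\epsilon)$, so for small $c_2$ we have $|y|\le c_1$ and $\xi=\xi(\zeta)$. Finally $y\ne0$, since otherwise $\xi=0$ and $w=0$. ∎

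**Theorem 2.** *Fix $P$, and let $\sigma=\min\{y^\top\Sigma y:\ y\in\mathcal L,\ y\ne0\}$. As $B\to\infty$, uniformly over all assignments with largest delay $B$,*
$$T=\frac{\mu}{2\pi^2\sigma}\,\big(1+O(B^{-2/r})\big).$$

*Proof.* Let $\lambda_1$ denote the length of a shortest nonzero vector of a lattice. Hermite's constant $h_r$ is the maximum of $\lambda_1^2$ over lattices of covolume one in $\mathbb R^r$. The lattice $\Sigma^{1/2}\mathcal L$ has covolume $\sqrt{\det\Sigma}/\mu$, so
$$\sigma\le h_r(\det\Sigma)^{1/r}\mu^{-2/r}.\tag{9}$$
For large $B$, Lemma 4 applies to a minimizer and gives
$$1/T\le2\pi^2\sigma(1+O(\sigma))/\mu\le c_2/\mu .$$
An eigenvalue with $s=1/T$ therefore comes from some nonzero $y\in\mathcal L$, and (6) shows that $|y|^2=O(\sigma)$. Since $y^\top\Sigma y\ge\sigma$, we get $1/T\ge2\pi^2\sigma(1-O(\sigma))/\mu$. ∎

**Corollary 2.** *Fix $P$ and let $B\to\infty$.*

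*(a) Every assignment with largest delay $B$ satisfies*
$$T\ge(1-o(1))\frac{\mu^{1+2/r}}{2\pi^2h_r(\det\Sigma)^{1/r}}=\Omega(B^{1+2/r}),\qquad T_{\rm lazy}=\Omega(B^{1+1/r}).$$

*(b) Every such assignment has $T=O(B^3)$. If all nonzero delays equal $B$, then $T=\Theta(B^3)$ and $T_{\rm lazy}=\Theta(B^2)$.*

*Proof.* (a) The bound on $T$ follows from Theorem 2 and (9). For the lazy matrix, an eigenvalue $z=\mathrm e^{-s-\mathrm i\theta}$ near $1$ has $1-|1+z|/2=O(s+\theta^2)$. Apply (9) with $\Sigma$ replaced by $\Sigma+\mu ff^\top$, whose determinant is $O(\mu)$. This gives a nonzero $y\in\mathcal L$ with $y^\top\Sigma y+\mu(f^\top y)^2=O(\mu^{-1/r})$. By (6), its eigenvalue has $s+\theta^2=O(\mu^{-1-1/r})$.

(b) The entries of $H$ are $O(\mu)$, so $\sigma=\Omega(\mu^{-2})$ and $T=O(B^3)$. If all nonzero delays equal $B$, then $\beta=Bk$ for a bounded $k\in\mathbb Z^r$, and $k\neq0$ because $f^\top\beta>0$. The lattice contains $H^{-1}k=k/\mu$, whose eigenvalue has $s=O(\mu^{-3})$ and $\theta=O(\mu^{-1})$. This gives both lower bounds, and Theorem 1(c) bounds $T_{\rm lazy}$ from above. ∎

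By part (a), the exponents in Theorem 1(a) and (b) cannot be lowered for any network, even by choosing the delays. By part (b), the lazy matrix can converge much faster than $\widehat P$. In particular, Corollary 1 of [1] fails if $\lambda_2(\widehat P)$ is read as the second largest modulus, which is the quantity that governs the algorithm.

### C. Limit Law for Randomly Chosen Delays

For $r\ge2$, let $\mathcal H$ be a random lattice of covolume one in $\mathbb R^r$, distributed according to the $\mathrm{SL}_r(\mathbb R)$-invariant probability measure. Write $k=(k',k_r)\in\mathbb R^{r-1}\times\mathbb R$, and for $\omega\in\mathbb R^{r-1}$ set
$$N_Lk=(k'-k_r\omega,\ k_r/L),\qquad\mathcal H_L(\omega)=L^{1/r}N_L\mathbb Z^r .$$
We use the following form of the equidistribution of horospheres. It is stated in [11, Theorem 1] for the dual lattices, and duality preserves the law of $\mathcal H$.

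**(H)** *If $\omega$ is random and has a density, then $\mathcal H_L(\omega)$ converges in distribution to $\mathcal H$ as $L\to\infty$.*

**Theorem 3.** *Fix $P$ with $r\ge2$, and let the link delays be independent and uniform on $\{0,\dots,B\}$. As $B\to\infty$,*
$$\frac{\mu^{1+2/r}}{2\pi^2(\det\Sigma)^{1/r}\,T}\ \longrightarrow\ \lambda_1(\mathcal H)^2\quad\text{in distribution.}$$

*Proof.* Let $u$ be uniform on $[0,1)^E$, and write $b=Lu-\chi$, where $\chi$ is the vector of fractional parts of $Lu$. Put $a=Ju$ and $\omega=a'/a_r$. Since $J$ is onto, $\omega$ has a density whenever $u$ does.

We claim that $(u,\chi,\mathcal H_L(\omega))$ converges in distribution to an independent triple, whose first two components are uniform and whose third is $\mathcal H$. The triples are tight by (H), so it suffices to consider
$$\mathbb E\big[\varphi(u)\,\mathrm e^{2\pi\mathrm i\,k^\top\chi}\,F(\mathcal H_L(\omega))\big]$$
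for bounded continuous $\varphi\ge0$ and $F$, and $k\in\mathbb Z^E$. For $k=0$, apply (H) with $u$ given a density proportional to $\varphi$. For $k\ne0$, the exponential equals $\mathrm e^{2\pi\mathrm iLk^\top u}$, while $\omega$ is constant on rays from the origin. Extend $\varphi$ by zero outside the cube. In polar coordinates, the expectation is at most
$$\|F\|_\infty\int_{S^{m-1}}\Big|\int_0^\infty\varphi(tv)\,\mathrm e^{2\pi\mathrm iLt\,k^\top v}\,t^{m-1}dt\Big|\,dv$$
in absolute value. This tends to zero by the Riemann–Lebesgue lemma and dominated convergence, which proves the claim.

Next, $\mu^{1/r}\mathcal L=V_L^{-1}\mathcal H_L(\omega)$, where $V_L=(L/\mu)^{1/r}N_LH$ has determinant one. Since $\beta=La-J\chi$ and $N_L(La)=(0,a_r)$,
$$V_L=(L/\mu)^{1/r}\Big(N_L+\big((0,a_r)-N_LJ\chi\big)f^\top\Big).$$
As $L\to\infty$, the matrix $N_L$ converges and $\mu/L\to f^\top a=\sum_{e\in E}q_eu_e$. So $V_L$, viewed as a function of $(u,\chi)$, converges locally uniformly on the full-measure set $\{a_r\ne0,\ f^\top a>0\}$ to a continuous function $V$ with values in $\mathrm{SL}_r(\mathbb R)$.

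By the claim and the continuous mapping theorem, $\mu^{1/r}\mathcal L$ converges in distribution to $V^{-1}\mathcal H$, with $V$ independent of $\mathcal H$. By invariance this has the law of $\mathcal H$, and so does its image under $(\det\Sigma)^{-1/(2r)}\Sigma^{1/2}$. Since $\lambda_1$ is continuous, $\mu^{2/r}(\det\Sigma)^{-1/r}\sigma$ converges in distribution to $\lambda_1(\mathcal H)^2$. The largest delay tends to infinity in probability, so Theorem 2 completes the proof. ∎

The law of $\mathcal H$ has full support. Hence the constant $h_r$ in Corollary 2(a) is also optimal.

## VI. Push-Sum Consensus

Push-Sum [14] iterates a column stochastic matrix on a vector of sums and a vector of weights, and each node reports the ratio. For the protocol $P^\top$, the fixed-delay Push-Sum matrix of [1] is $\widehat P^\top$, after reversing the links and relabelling the delay nodes. The sums and weights therefore converge with error $O(\rho_1^t)$ for every $\rho_1>\rho$. The limiting weights are positive, so the ratios approach the average at least this fast. Our upper bounds on $T$ thus also bound the asymptotic convergence time of Push-Sum.

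## VII. An Example

The three-node protocol used in [1] is
$$P=\begin{bmatrix}2/3&1/3&0\\1/6&1/3&1/2\\1/6&1/3&1/2\end{bmatrix}.$$
It has $m=5$ and $r=3$. For typical delays, $T$ is of order $B^{5/3}$ and $T_{\rm lazy}$ is of order $B^{4/3}$.

Now delay only the messages from node 1 to node 2, by $B$ steps. Choose the tree so that this link is a chord, with coordinate vector $k$. Then $\beta=Bk$ and $\mu=1+B/18$. Lattice vectors not parallel to $k$ have length at least one, so $\sigma=k^\top\Sigma k/\mu^2$ for large $B$. In (5) we can take $g=(0,1/6,0)$, which gives $k^\top\Sigma k=5/108$. Theorem 2 yields
$$T\sim\frac{B^3}{540\pi^2}.$$

As a check, the characteristic equation in this case is
$$z^{-B}=\frac{2z(3z-2)(6z-5)-1}{2z-1}.$$
With $z=\mathrm e^{-w}$, the logarithm of the right side is $-18w-135w^2+O(w^3)$. The root near $w=2\pi\mathrm i/(B+18)$ therefore has real part asymptotic to $540\pi^2/B^3$, as predicted.

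## VIII. Concluding Remarks and Future Work

For a fixed irreducible protocol with a self-loop, fixed delays with maximum $B$ lead to a convergence time between the orders $B^{1+2/r}$ and $B^3$. The shortest vector of the delay lattice determines where in this range an assignment falls, and most assignments are at the fast end.

Two questions remain. The constant in Theorem 1 deteriorates when $r$ is much smaller than $m$ or when the weights are very uneven, and we have not determined the best dependence on these parameters. It would also be useful to know whether a short deterministic rule for adding delays can achieve the linear bound of Corollary 1.

## IX. Appendix: Proof of Theorem 1

We first bound the probability of a resonance. Below, $C'$ denotes an absolute constant that may change from line to line. Note that $D\ge1$.

**Lemma 5.** *There is an absolute constant $C_1\ge1$ such that, for $\epsilon\le\sqrt\kappa/20$ and $\theta_*>0$, a resonance with $|\theta|\le\theta_*$ exists with probability at most*
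$$(C_1D/\kappa^3)^m(1+L\theta_*)\,\epsilon^{r-1}.$$

*Proof.* By Lemma 2 we may assume
$$1\le70L\epsilon/\sqrt\kappa,\qquad\theta_*\le10\epsilon/\sqrt\kappa.\tag{10}$$
By complex conjugation it suffices to treat $\theta>0$.

*1. A net of frequencies.* Start at $\vartheta=\sqrt\gamma/(10L)$, and repeatedly increase $\vartheta$ by $\epsilon\eta/L$, where $\eta=\min\{1,L\vartheta\}$. The points grow by the factor $1+\epsilon$ until they pass $1/L$, and then in steps of $\epsilon/L$. Since $1/\gamma\le m^2/\kappa$, the number of points up to $\theta_*$ is at most
$$2+\frac{2\log(10/\sqrt\gamma)+L\theta_*}\epsilon\le\frac{C'm}\kappa\cdot\frac{1+L\theta_*}\epsilon.\tag{11}$$
For each net point put $N=\lceil1/(\epsilon\eta)\rceil\le2/(\epsilon\eta)$ and $X_e=\lfloor N\vartheta\ell_e/(2\pi)\rfloor$. The variables $X_e$, $e\in E$, are independent.

*2. Rounding a resonance.* Suppose a resonance has frequency $\theta\le\theta_*$, and take $S$ and $\phi$ from Lemma 2(b). By Lemma 2(a) there is a largest net point $\vartheta\le\theta$. It satisfies $\eta\ge\sqrt\gamma/10$ and $(\theta-\vartheta)\ell_e\le\epsilon\eta$. With $\Phi_i=\lfloor N\phi_i/(2\pi)\rfloor$, we obtain
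$$X_e+\Phi_j-\Phi_i\equiv k_e\pmod N\qquad(e\in S)\tag{12}$$
for integers $k_e$ with $|k_e|\le|\Delta_e|/(\pi\epsilon\eta)+3$. By Cauchy–Schwarz,
$$\sum_{e\in S}q_e|k_e|\le\frac{\sqrt{40\gamma}}{\pi\eta}+3\le24 .$$
As $q_e\ge\kappa/m$ on links,
$$\sum_{e\in S}|k_e|\le24m/\kappa,\qquad|E\setminus S|\le32\epsilon^2m/\kappa.\tag{13}$$
The number of pairs $(S,k)$ satisfying (13) is at most
$$2^m\mathrm e^m\Big(\sum_{l\in\mathbb Z}\mathrm e^{-\kappa|l|/24}\Big)^m\le(C'/\kappa)^m.\tag{14}$$

*3. One congruence.* Prescribing $X_e$ modulo $N$ confines $\vartheta\ell_e$, modulo $2\pi$, to an interval of length at most $2\pi\epsilon\eta$. At most $(2+L\vartheta)(1+2\pi\epsilon\eta/\vartheta)$ values of $\ell_e\in\{1,\dots,L\}$ qualify. This is at most $3(1+2\pi\epsilon L)$ if $L\vartheta\le1$, and at most $3L(\vartheta+2\pi\epsilon)$ otherwise. By (10), each residue therefore has probability at most $C'D\epsilon/\sqrt\kappa$.

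*4. All congruences.* Fix $\vartheta$ and a pair $(S,k)$ satisfying (13). Let $F\subseteq S$ be a maximal forest, with directions ignored and two opposite links regarded as a cycle. Condition on the delays in $F$. If (12) has a solution $\Phi$, the equations on $F$ determine $\Phi_j-\Phi_i$ modulo $N$ for every link of $S$. They therefore prescribe the residue of $X_e$ for every $e\in S\setminus F$. Since $|S\setminus F|\ge r-|E\setminus S|$, the system (12) is solvable with probability at most
$$(C'D/\sqrt\kappa)^m\,\epsilon^{\,r-|E\setminus S|}.$$
The function $\epsilon^2\log(1/\epsilon)$ is increasing on $(0,1/20]$, so (13) gives $\epsilon^{-|E\setminus S|}\le(20/\sqrt\kappa)^m$. The probability is thus at most $(C'D/\kappa)^m\epsilon^r$. A union bound using (11) and (14) proves the lemma. ∎

We now prove Theorem 1 with $C=80C_1$. Since $m\ge r$, any $\epsilon\le A^{-1/2}$ satisfies $\epsilon\le\sqrt\kappa/20$.

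*Proof of (a).* Take $\epsilon^{-2}=AL^{2/r}$, so that $s_0=1/\tau$. By Lemma 2, a resonance requires $1\le70L\epsilon/\sqrt\kappa$ and $|\theta|\le\theta_*:=10\epsilon/\sqrt\kappa$. In that case $1+L\theta_*\le80L\epsilon/\sqrt\kappa$, and Lemma 5 bounds the probability of a resonance by
$$80\kappa^{-1/2}(C_1D/\kappa^3)^mL\epsilon^r\le\delta .$$
Suppose there is no resonance. Then $T\le\tau$, and $\|M(w)^{-1}\|\le4\tau$ whenever $\operatorname{Re}w=s_0$.

For $t\ge0$ write
$$x_i(t)=\sum_{j:\,\ell_{ij}\le t}p_{ij}\,x_j(t-\ell_{ij})+u_i(t),$$
where $u(t)$ is the direct contribution of the initial state. We have $|u_i(t)|\le\|\widehat x(0)\|_\infty$, and $u(t)=0$ for $t\ge L$. With $\zeta=\mathrm e^w$, the generating function $Y(\zeta)=\sum_tx(t)\zeta^t$ is the rational function $M(w)^{-1}\sum_{t<L}u(t)\zeta^t$.

By Lemma 1, the only possible pole of $Y$ in $|\zeta|\le\mathrm e^{s_0}$ is at $1$. Subtracting $x_\infty\mathbf 1/(1-\zeta)$ removes it, because $x(t)$ converges geometrically. The residue theorem then gives
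$$x(t)-x_\infty\mathbf 1=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\mathrm e^{s_0}}Y(\zeta)\,\zeta^{-t-1}\,d\zeta .$$
On this circle $\|Y\|\le4\tau L\mathrm e^{s_0L}\|\widehat x(0)\|_\infty\le5L\tau\|\widehat x(0)\|_\infty$, which proves (3).

*Proof of (b) and (c).* Let $\epsilon\le1/20$, and suppose $T_{\rm lazy}>8/s_0$. Then $\widehat P$ has an eigenvalue $z=\mathrm e^{-s-\mathrm i\theta}\ne1$, with $|\theta|\le\pi$, such that $|1+z|/2\ge1-s_0/8$. It follows that $|z|\ge1-s_0/4$, so $s\le s_0$ and $s+\mathrm i\theta$ is a resonance. The identity
$$\frac{|1+z|^2}4=\frac{(1+|z|)^2}4-|z|\sin^2(\theta/2)$$
gives $|z|\sin^2(\theta/2)\le s_0/4$, and hence $|\theta|\le2\sqrt{s_0}=2\epsilon\sqrt{\gamma/L}$. Together with Lemma 2(a), this forces $1<20\epsilon\sqrt L$.

The choice $\epsilon=1/(20\sqrt L)$ violates this inequality. So $T_{\rm lazy}\le8/s_0=3200L^2/\gamma$, which is (c).

For (b), take $\epsilon^{-2}=AL^{1/r}$ and $\theta_*=3\epsilon/\sqrt L$. If $20\epsilon\sqrt L\le1$, then $T_{\rm lazy}\le8/s_0$ for every assignment. Otherwise $1+L\theta_*\le23\epsilon\sqrt L$, and Lemma 5 gives
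$$\Pr[T_{\rm lazy}>8/s_0]\le23(C_1D/\kappa^3)^m\sqrt L\,\epsilon^r\le\delta .$$
Since $8/s_0=8AL^{1+1/r}/\gamma$, the proof is complete. ∎
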